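\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of consistency of Rodionov's test for close distribution tails.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction. Main result.}

A hypothesis about the tail of a distribution is naturally tested on the
largest observations alone. Rodionov \cite{R17} proposed such a test, modelled
on the Hill estimator \cite{Hill}, and showed its consistency with no assumption
on domains of attraction. The same theorems and proofs appear in \cite{R18}. For
later tests, which allow discrete tails or are free of location and scale, see
\cite{KR}, \cite{R23}. The argument of \cite{R17}, \cite{R18}, which is the only
proof of these theorems that we have seen, conditions on an order statistic and
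establishes stochastic inequalities for the conditional laws. For the closest
alternatives it also needs an auxiliary family of distributions, asymptotic
normality of intermediate order statistics, the delta method and a law of large
numbers for arrays.

We replace these steps by one deterministic inequality between the test
statistic and the same statistic built from the true distribution function. The
closest alternatives need no separate probabilistic analysis, because on the
range of the largest observations the weaker of Rodionov's two conditions
implies the stronger one, with an exponent of order $1/\ln n$. This also gives
the sharp growth condition on the number of order statistics used. The
uniform versions of the theorems are false as printed in \cite{R17}. We prove
them with the uniformity of constants that the original argument uses tacitly,
and show that it cannot be dropped.

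The tools are classical. Bounding the Hill estimator by means of exponential
order statistics and R\'{e}nyi's representation \cite{Renyi} is standard, see
\cite[Section 3.2]{HF}, \cite{BT}. Comparing spacings through a monotone
difference is a basic idea in the theory of the dispersive order, see
\cite{Bart}, \cite[Section 3.B]{SS}. What we add is their use in this problem
and the reduction of one condition to the other.

All distribution functions below are continuous. As in \cite{R17}, they have a
common right endpoint, which we take to be $+\infty$. (For a finite endpoint
$x^*$, read $x>x_0$ as $x_0<x<x^*$; the proofs do not change.) Let
$X_{(1)}\le\ldots\le X_{(n)}$ be the order statistics of an i.i.d. sample from
$F$. The hypothesis $H_0:F=F_0$ is tested by means of
\[
R_{k,n}=\frac1k\sum_{i=n-k+1}^{n}\ln\frac{1-F_0(X_{(n-k)})}{1-F_0(X_{(i)})},
\qquad 1\le k<n .
\]

\begin{theorem}\label{Th1}
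Under $H_0$, $\sqrt{k}\,(R_{k,n}-1)\xrightarrow{d}N(0,1)$ as $k,n\to\infty$.
\end{theorem}

The test therefore rejects $H_0$ for large values of $\sqrt{k}\,|R_{k,n}-1|$.
The first class of alternatives is separated from $F_0$ by a power of the tail.

\begin{definition}[\cite{R17}]
Condition $B(F,G)$ holds with exponent $\varepsilon>0$ and threshold $x_0$ if
the function
\begin{equation}\label{B}
\frac{1-G(x)}{(1-F(x))^{1-\varepsilon}}
\end{equation}
is nondecreasing for $x>x_0$.
\end{definition}

Necessarily $\varepsilon<1$, since otherwise the positive function \eqref{B}
tends to zero. Let $\Theta_\varepsilon(F_0)$ consist of all $F_1$ for which
$B(F_0,F_1)$ or $B(F_1,F_0)$ holds with exponent $\varepsilon$ and some threshold
$x_0=x_0(F_1)$, and let $\Theta(F_0)=\bigcup_{\varepsilon>0}\Theta_\varepsilon(F_0)$.
Uniform statements will concern families $\mathcal F$ of alternatives whose
thresholds can be chosen so that
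\begin{equation}\label{U}
p:=\sup_{F_1\in\mathcal F}F_1(x_0(F_1))<1 .
\end{equation}

To give a meaning to an infimum over alternatives, we realize all samples as
$X_i=F^{\leftarrow}(U_i)$, where $F^{\leftarrow}(u)=\inf\{x:F(x)\ge u\}$ and
$U_1,U_2,\ldots$ are independent and uniform on $(0,1)$. We bound each infimum
from below by a random variable tending to $+\infty$ in probability, so its
measurability plays no role. In particular, the assertions (ii) below imply that
$\sup_{F_1\in\mathcal F}P_{F_1}(\sqrt{k_n}\,|R_{k_n,n}-1|\le t)\to0$ for every $t$.

\begin{theorem}\label{Th2}
Let $k_n\to\infty$ and $k_n/n\to0$.
\begin{enumerate}
\item[\bf (i)] If $F\in\Theta(F_0)$, then
$\sqrt{k_n}\,|R_{k_n,n}-1|\xrightarrow{P}+\infty$.
\item[\bf (ii)] If $\mathcal F\subset\Theta_\varepsilon(F_0)$ satisfies \eqref{U}, then
\[
\inf_{F_1\in\mathcal F}\sqrt{k_n}\,|R_{k_n,n}-1|\xrightarrow{P}+\infty .
\]
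\end{enumerate}
\end{theorem}

In the second class of alternatives the separation is only logarithmic.

\begin{definition}[\cite{R17}]
Condition $C(F,G)$ holds with exponent $\varepsilon>0$ and threshold $x_0$ if
the function
\begin{equation}\label{C}
\frac{1-G(x)}{(1-F(x))(-\ln(1-F(x)))^{\varepsilon}}
\end{equation}
is defined and nondecreasing for $x>x_0$.
\end{definition}

Let $\Theta'_\varepsilon(F_0)$ consist of all $F_1$ for which $C(F_0,F_1)$ or
$C(F_1,F_0)$ holds with exponent $\varepsilon$ and some threshold
$x_0=x_0(F_1)$, and, for some $\delta\in(0,1)$,
\begin{equation}\label{D}
1-F_1(x)\le(1-F_0(x))^{\delta},\qquad x>x_0 .
\end{equation}
Put $\Theta'(F_0)=\bigcup_{\varepsilon>0}\Theta'_\varepsilon(F_0)$.

\begin{theorem}\label{Th3}
Let $\sqrt{k_n}/\ln n\to\infty$ and $k_n/n\to0$.
\begin{enumerate}
\item[\bf (i)] If $F\in\Theta'(F_0)$, then
$\sqrt{k_n}\,|R_{k_n,n}-1|\xrightarrow{P}+\infty$.
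\item[\bf (ii)] If $\mathcal F\subset\Theta'_\varepsilon(F_0)$ satisfies
\eqref{U} and its members satisfy \eqref{D} with a common $\delta$, then
\[
\inf_{F_1\in\mathcal F}\sqrt{k_n}\,|R_{k_n,n}-1|\xrightarrow{P}+\infty .
\]
\end{enumerate}
\end{theorem}

Theorems \ref{Th1} and \ref{Th2}(i) are exactly those of \cite{R17}. Theorem
\ref{Th3}(i) is stronger than its counterpart there, which requires
$k_n^{1/2-\alpha}/\ln n\to\infty$ for some $\alpha\in(0,1/2)$. In the assertions
(ii), \cite{R17} takes the infimum over the whole of $\Theta_\varepsilon(F_0)$ or
$\Theta'_\varepsilon(F_0)$. However, the proof there discards the event
$\{X_{(n-k_n)}\le x_0\}$, whose probability tends to zero uniformly only under
\eqref{U}, and it treats $\delta$ as fixed. The next result shows that both
restrictions are needed, and that our condition on $k_n$ cannot be relaxed. It
is not used in the proofs of the theorems.

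\begin{proposition}\label{P1}
Let $F_0$ be the standard exponential distribution function,
$\varepsilon\in(0,1)$, $k_n\to\infty$ and $k_n/n\to0$. In each of the following
cases there are alternatives $G_n$, all with threshold $x_0=1$, such that
$\sqrt{k_n}\,(R_{k_n,n}-1)$ is bounded in probability when the $n$th sample is
drawn from $G_n$:
\begin{enumerate}
\item[\bf (i)] $G_n\in\Theta_\varepsilon(F_0)\cap\Theta'_\varepsilon(F_0)$ with a
common $\delta$, and \eqref{U} is not required;
\item[\bf (ii)] $G_n\in\Theta'_\varepsilon(F_0)$ satisfy \eqref{U}, and $\delta$
may depend on $n$;
\item[\bf (iii)] $\sqrt{k_n}/\ln n$ is bounded, and
$G_n=G\in\Theta'_\varepsilon(F_0)$ does not depend on $n$.
\end{enumerate}
\end{proposition}

An infimum over a class containing $G_n$ is at most its value at $G_n$. So the
unrestricted uniform statements fail however the samples are coupled.

\section{Auxiliary results and proofs.}

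\subsection{Auxiliary results.}

From now on $F_1$ is the true distribution function, so that $F_1=F_0$ under
$H_0$. We write $k=k_n$ and $R=R_{k,n}$. Put $S_j=-\ln(1-F_j)$ for $j=0,1$, and
\[
I=[X_{(n-k)},X_{(n)}],\qquad
L(f)=\frac1k\sum_{i=n-k+1}^{n}\bigl(f(X_{(i)})-f(X_{(n-k)})\bigr).
\]
Then $R=L(S_0)$, and we compare it with $W=L(S_1)$. By continuity
$F_1(X_i)=U_i$. Hence $T_i=S_1(X_i)=-\ln(1-U_i)$ are independent standard
exponential variables, and
\[
W=\frac1k\sum_{i=n-k+1}^{n}(T_{(i)}-T_{(n-k)}),\qquad Z:=\sqrt{k}\,(W-1)
\]
are the same random variables for every $F_1$.

\begin{lemma}[R\'{e}nyi \cite{Renyi}]\label{L1}
$W$ is the average of $k$ independent standard exponential variables. In
particular, $EZ^2=1$.
\end{lemma}

\begin{lemma}\label{L2}
Let $0<\eta\le1$. If $(1-\eta)S_j-S_{1-j}$ is nondecreasing on $I$ for $j=0$ or
for $j=1$, then
\[
\sqrt{k}\,|R-1|\ge\eta\sqrt{k}-|Z| .
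\]
\end{lemma}

\subsection{Proof of Lemmas \ref{L1} and \ref{L2}.}

For Lemma \ref{L1} we recall the usual argument. The vector
$(T_{(1)},\ldots,T_{(n)})$ has density $n!\,e^{-\sum t_i}$ on the set
$0=t_0<t_1<\ldots<t_n$. The substitution $d_i=(n-i+1)(t_i-t_{i-1})$ maps this set
onto $(0,\infty)^n$, has Jacobian $n!$, and gives $\sum d_i=\sum t_i$. So the new
coordinates are independent standard exponential variables, and the last $k$ of
them add up to $kW$.

For Lemma \ref{L2}, note that $L$ is linear and that $L(f)\ge0$ whenever $f$ is
nondecreasing on $I$. Therefore $(1-\eta)u-v\ge0$, where $(u,v)$ is $(R,W)$ or
$(W,R)$. It follows that
\[
\eta\le(1-\eta)(u-1)-(v-1)\le|R-1|+|W-1| .\qquad\blacksquare
\]

\subsection{Proof of Theorem \ref{Th1}.}

Under $H_0$ we have $R=W$. As in \cite{R17}, it remains to apply Lemma \ref{L1}
and the central limit theorem. $\blacksquare$

\subsection{Proof of Theorem \ref{Th2}.}

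A family with one member satisfies \eqref{U}, so it suffices to prove (ii). Let
$A_n=\{U_{(n-k)}>p\}$ be the event that more than $k$ of $U_1,\ldots,U_n$ exceed
$p$. Since $k/n\to0$ and $p<1$, the law of large numbers gives $P(A_n)\to1$. On
$A_n$ we have $F_1(X_{(n-k)})>p\ge F_1(x_0)$, and thus $I\subset(x_0,\infty)$,
for all $F_1\in\mathcal F$.

Taking the logarithm in \eqref{B}, we see that $(1-\varepsilon)S_j-S_{1-j}$ is
nondecreasing on $(x_0,\infty)$ for $j=0$ or $j=1$. By Lemma \ref{L2}, on $A_n$,
\[
\inf_{F_1\in\mathcal F}\sqrt{k}\,|R-1|\ge\varepsilon\sqrt{k}-|Z| .
\]
The right-hand side tends to $+\infty$ in probability because $EZ^2=1$.
$\blacksquare$

\subsection{Proof of Theorem \ref{Th3}.}

Again (i) is the case of a family with one member. With $A_n$ as above, let
$A_n'=A_n\cap\{T_{(n)}\le2\ln n\}$. Since $P(T_{(n)}>2\ln n)\le n\cdot n^{-2}$,
we have $P(A'_n)\to1$. Suppose that $A'_n$ occurs and let $F_1\in\mathcal F$. On
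$I$ we have $S_1\le T_{(n)}\le2\ln n$, and $S_0\le S_1/\delta$ by \eqref{D}. Thus
both $S_0$ and $S_1$ are at most $M=2\delta^{-1}\ln n$ on $I$.

Take $j=0$ if $C(F_0,F_1)$ holds and $j=1$ otherwise, and write
\[
\Bigl(1-\frac{\varepsilon}{M}\Bigr)S_j-S_{1-j}
=\bigl(S_j-\varepsilon\ln S_j-S_{1-j}\bigr)
+\varepsilon\Bigl(\ln S_j-\frac{S_j}{M}\Bigr).
\]
Both terms on the right are nondecreasing on $I$: the first is the logarithm of
\eqref{C}, and for the second it is enough that $\ln s-s/M$ increases on $(0,M]$.
For $n$ so large that $M\ge\varepsilon$, Lemma \ref{L2} with
$\eta=\varepsilon/M$ gives, on $A'_n$,
\[
\inf_{F_1\in\mathcal F}\sqrt{k}\,|R-1|\ge
\frac{\varepsilon\delta}{2}\,\frac{\sqrt{k}}{\ln n}-|Z| .
\]
The right-hand side again tends to $+\infty$ in probability. $\blacksquare$

\subsection{Proof of Proposition \ref{P1}.}

Here $S_0(x)=x^+=\max(x,0)$.

\emph{(i)} Put $\lambda=1-\varepsilon$ and let $G_n$ be any continuous
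distribution function with
\[
1-G_n(x)=\frac{\lambda k}{n}\,e^{-\lambda x},\qquad x\ge0 .
\]
For the pair $(F_0,G_n)$ and $x>1$, the function \eqref{B} is constant, the
function \eqref{C} is a positive multiple of the increasing function
$(e^x/x)^\varepsilon$, and \eqref{D} holds with $\delta=\lambda$. The number of
positive observations has mean $\lambda k$ and variance at most $k$. By
Chebyshev's inequality it is at most $k$ with probability tending to one, and in
that case $R=k^{-1}\sum_{i=1}^nX_i^+$. Since $EX_1^+=k/n$ and
$E(X_1^+)^2=2k/(\lambda n)$, the last expression has mean $1$ and variance at most
$2/(\lambda k)$. Hence $\sqrt{k}\,(R-1)$ is bounded in probability.

\emph{(ii), (iii)} For $a\ge1$ define $F_1=1-e^{-S_1}$ by
\[
S_1(x)=\begin{cases}
\min(x^+,1), & x\le a,\\
1+x-a-\varepsilon\ln(x/a), & x>a .
\end{cases}
\]
The function $x-\varepsilon\ln x-S_1(x)$ increases on $[1,a]$ and is constant on
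$[a,\infty)$. Also $S_1(x)\ge(1-\varepsilon)x/a$ for $x\ge1$, since $S_1=1$ on
$[1,a]$ and $S_1'\ge1-\varepsilon$ beyond $a$. So
$F_1\in\Theta'_\varepsilon(F_0)$ with $x_0=1$, $F_1(x_0)=1-e^{-1}$ and
$\delta=(1-\varepsilon)/a$.

The event $\{T_{(n-k)}>1\}$ is $A_n$ with $p=1-e^{-1}$, so its probability tends
to one. On this event $q=X_{(n-k)}>a$, and $1-\varepsilon/q\le S_1'\le1$ on $I$.
Therefore $(1-\varepsilon/q)R\le W\le R$, that is,
\begin{equation}\label{E}
0\le\sqrt{k}\,(R-1)-Z\le\frac{\varepsilon\sqrt{k}}{q-\varepsilon}\,W .
\end{equation}
By Lemma \ref{L1}, $Z$ and $W$ are bounded in probability.

For (ii) take $a=n$. Then the right-hand side of \eqref{E} tends to zero in
probability. For (iii) take $a=1$, so that $q\ge S_1(q)=T_{(n-k)}$ on the same
event. The number of $T_i$ exceeding $\frac12\ln n$ has mean $\sqrt n$ and
variance at most $\sqrt n$, whereas $k=O(\ln^2n)$. By Chebyshev's inequality,
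$q>\frac12\ln n$ with probability tending to one, and the right-hand side of
\eqref{E} is bounded in probability. $\blacksquare$

\begin{thebibliography}{99}

\bibitem{R17} Rodionov I.\,V. On discrimination between two close distribution
tails. arXiv:1702.05641, 2017.

\bibitem{Hill} Hill B.\,M. A simple general approach to inference about the tail
of a distribution. Annals of Statistics, 1975, v.~3, p.~1163--1174.

\bibitem{R18} Rodionov I.\,V. On discrimination between classes of distribution
tails. Problems of Information Transmission, 2018, v.~54, p.~124--138;
arXiv:2202.11619.

\bibitem{KR} Kogut N.\,S., Rodionov I.\,V. On tests for distinguishing
distribution tails. Theory of Probability and its Applications, 2021, v.~66,
p.~348--363.

\bibitem{R23} Rodionov I. Location- and scale-free procedures for distinguishing
between distribution tail models. arXiv:2301.03894, 2023.

\bibitem{Renyi} R\'{e}nyi A. On the theory of order statistics. Acta Mathematica
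Academiae Scientiarum Hungaricae, 1953, v.~4, p.~191--231.

\bibitem{HF} de Haan L., Ferreira A. Extreme Value Theory: An Introduction.
New York: Springer, 2006.

\bibitem{BT} Boucheron S., Thomas M. Tail index estimation, concentration and
adaptivity. arXiv:1503.05077, 2015.

\bibitem{Bart} Bartoszewicz J. Dispersive ordering and the total time on test
transformation. Statistics and Probability Letters, 1986, v.~4, p.~285--288.

\bibitem{SS} Shaked M., Shanthikumar J.\,G. Stochastic Orders. New York:
Springer, 2007.

\end{thebibliography}

\end{document}
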